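# Optimality of Model Averaging by Prediction Criterion: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie (2012) states that the weights minimizing the model average prediction criterion (MAPC) asymptotically attain the smallest squared error among convex combinations of least squares fits. We give a short proof under that paper's moment, risk and dimension assumptions and one further condition: the squared effective number of parameters, divided by the sample size, is uniformly negligible relative to the risk. This condition is automatic if the number of models is bounded or one candidate contains all the others. It cannot be dropped in general: in an example satisfying all the original assumptions, the loss ratio tends to 4/3. Our proof replaces the usual uniform comparison of loss and risk by a first-order condition and the Cauchy–Schwarz inequality. It also weakens the risk assumption by a factor equal to the number of models.

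**JEL classification:** C52, C53

**Keywords:** Model Averaging, MAPC, Asymptotic Optimality, Convexity

## 1 Introduction

A researcher with several plausible regressions can average their fitted values instead of choosing among them. A rule for choosing the weights is called asymptotically optimal if its squared error, divided by that of the best weights in hindsight, tends to one in probability.

Hansen (2007), building on Li (1987), proved this property for Mallows model averaging (MMA) with nested models and discrete weights. Wan, Zhang and Zou (2010) allowed non-nested models and continuous weights. Zhang (2021) obtained optimality when the smallest risk dominates the squared number of models. Peng (2025) derived oracle inequalities under fourth moments and, for optimality in expected loss, removed a factor from the condition of Wan et al. (2010). Peng (2026) obtained minimax rates under sub-Gaussian errors. These results concern criteria with an additive penalty.

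Xie (2012) proposed MAPC, which uses the multiplicative penalty of Amemiya (1980) and needs no preliminary variance estimate. Theorem 1 of that paper asserts asymptotic optimality.[^1] Its argument follows Wan et al. (2010), and most of the work goes into showing that loss divided by risk tends to one uniformly in the weights. Since the loss is quadratic in the weights, this takes two tail bounds summed over all pairs of models, together with supporting matrix inequalities.

In this paper, we show that this uniform comparison is unnecessary. A lower bound on the loss suffices, and one is obtained by taking the inner product of the estimation error with a single well-chosen vector. That inner product is linear in the weights. The proof then consists of one tail bound over single models, one first-order condition and one identity. The only external result is the moment inequality of Whittle (1960), which the original argument also uses.

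The identity reveals a term that the original argument misses. Because of it, **the theorem as printed is false for unrestricted growing collections of models**. We prove it under the original assumptions alone when the number of models is bounded or one candidate contains all the others. For other collections we add a condition that controls the missing term, and we give a counterexample to the statement without it.

Several ingredients are borrowed. Reducing a linear function to the vertices of the simplex and applying Whittle's inequality is the device of Wan et al. (2010). First-order conditions are standard in convex aggregation; Cui and Yang (2026), for instance, use the directional derivative of the risk to study the best attainable average. Our added condition parallels the trace condition for generalized cross-validation in Craven and Wahba (1979), and Li (1986) showed that generalized cross-validation can fail in ridge regression without a condition of this kind.

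Section 2 sets out the notation. Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

[^1]: The estimator is also the subject of Xie (2015). We have not examined the hypotheses of that article, and our comments concern the 2012 paper only.

## 2 The Model and the Criterion

The observations $(y_i,x_i)$, $i=1,\dots,n$, form a random sample with
$$y_i=\mu_i+u_i,\qquad \mu_i=\sum_{j=1}^\infty\beta_jx_{ij},\qquad \mathbb E(u_i\mid x_i)=0,\qquad \mathbb E(u_i^2\mid x_i)=\sigma^2>0 .$$
In vector form, $y=\mu+u$. There are $M$ candidate models, and both $M$ and the models may change with $n$. Model $m$ has $k_m\ge1$ linearly independent regressors, and $P_m$ is the orthogonal projection onto their span.

Let $H_M$ be the unit simplex in $\mathbb R^M$. For $w\in H_M$, put
$$P(w)=\sum_m w_mP_m,\qquad k(w)=\sum_m w_mk_m,\qquad e(w)=P(w)y-\mu=\sum_m w_me_m,$$
where $e_m=P_my-\mu$. The empirical weight vector $\hat w$ is a minimizer over $H_M$ of
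$$\mathrm{MAPC}_n(w)=\|y-P(w)y\|^2\,\frac{n+k(w)}{n-k(w)} .$$

Unless stated otherwise, we condition on the regressors, and assumptions involving them hold almost surely. Conditional convergence in probability implies unconditional convergence by the bounded convergence theorem.

The loss and the risk are
$$L_n(w)=\|e(w)\|^2,\qquad R_n(w)=\mathbb EL_n(w)=\|(I-P(w))\mu\|^2+\sigma^2\operatorname{Tr}\big(P(w)^2\big). \tag{1}$$
Let $w_{opt}$ minimize $L_n$ over $H_M$, and define
$$r_m=\mathbb E\|e_m\|^2,\qquad \bar k=\max_m k_m,\qquad \xi_n=\min_{w\in H_M}R_n(w),\qquad \eta_n=\max_{w\in H_M}\frac{k(w)^2}{nR_n(w)} .$$
Both $\xi_n$ and $\eta_n$ are positive. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

## 3 Asymptotic Properties

We first state the optimality theorem and then examine its added condition.

### 3.1 Asymptotic Optimality

**Assumption 1** *There are a fixed integer $G\ge1$ and a constant $\kappa$ with $\mathbb E(|u_i|^{4G}\mid x_i)\le\kappa$.*

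**Assumption 2** *$\xi_n^{-2G}\sum_m r_m^G\to0$.*

**Assumption 3** *$\bar k/n\to0$.*

Each follows from the assumption with the same number in Xie (2012). The first is unchanged. The original second assumption is the stronger $M\xi_n^{-2G}\sum_m r_m^G\to0$. The original third assumption also requires $k_m\to\infty$, which we do not need. We read its requirement $k_m/n\to0$ uniformly in $m$, as the original proof does.

The first lemma is the only tail bound needed for optimality.

**Lemma 1** *Let Assumptions 1 and 2 hold. Let $v=Au+b$, where the matrix $A$ and the vector $b$ are non-random, $\|A\|\le1$ and $\|b\|^2\le\xi_n$. Then*
$$\sup_{w\in H_M}\big|v^\top e(w)-\mathbb E\,v^\top e(w)\big|=o_p(\xi_n).$$

The second lemma takes the place of the uniform comparison of loss and risk.

**Lemma 2** *Let Assumptions 1 and 2 hold. Then*
$$\sup_{w\in H_M}\frac{\xi_n}{L_n(w)}=O_p(1)\qquad\text{and}\qquad\sup_{w\in H_M}\frac{k(w)^2}{nL_n(w)}=O_p(\eta_n).$$

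We now state the added condition and the main result.

**Assumption 4** *$\eta_n\to0$.*

**Theorem 1** *Under Assumptions 1–4,*
$$\frac{L_n(\hat w)}{L_n(w_{opt})}\xrightarrow{p}1. \tag{2}$$

Assumption 4 often follows from the others. Let $K$ be the dimension of the span of all regressors used by the candidates.

**Corollary 1** *Under Assumptions 1–3, Assumption 4 and hence (2) hold in each of the following cases:*

*(i) $M$ is bounded;*

*(ii) one candidate contains all the others;*

*(iii) $K/n\to0$;*

*(iv) $\bar k^2/(n\xi_n)\to0$.*

Case (ii) covers nested sequences. It also covers non-nested collections of all subsets, which are the kind used in the simulations and the application of Xie (2012).

### 3.2 The Role of Assumption 4

Equation (21) of Xie (2012) omits $-2u^\top P(w)u$ from the residual sum of squares. The argument then discards $u^\top u\,(n+k(w))/(n-k(w))$ as asymptotically independent of $w$. The part of each term that depends on $w$ has order $k(w)$, which need not be small relative to the loss. These parts cancel to first order, but they leave approximately $-2\sigma^2k(w)^2/n$; see (5) below. The next example shows that this remainder can change the outcome.

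Let all $x_{ij}$ and $u_i$ be independent standard normal variables, and let $\beta_j=\sqrt3\,2^{-j}$. Choose integers $J=J_n\to\infty$ with $N=2^{J-1}\le\log n$, and put
$$q=\lceil\log_2n\rceil,\qquad p=\lfloor n/(2N)\rfloor .$$
There are $M=N+1$ candidates. Model $0$ uses the first $J$ regressors. For $1\le m\le N$, model $m$ uses the first $q$ regressors and those numbered $q+(m-1)p+1,\dots,q+mp$.

**Theorem 2** *In this design, Assumptions 1–3 of Xie (2012) hold almost surely for every $G$, with $\min_mk_m\to\infty$ and $\bar k/n\to0$. Nevertheless, under the joint law of regressors and errors,*
$$\frac{L_n(\hat w)}{L_n(w_{opt})}\xrightarrow{p}\frac43 .$$

Here $M$ may grow arbitrarily slowly, every finite model is misspecified, and the candidates together use only about $n/2$ regressors.

The remainder comes from the form of the penalty. It disappears if we use the multiplier of Rice (1984), or the Mallows penalty with known variance.

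**Corollary 2** *Under Assumptions 1–3, (2) holds if $\hat w$ instead minimizes either*
$$\frac{\|y-P(w)y\|^2}{1-2k(w)/n}\qquad\text{or}\qquad\|y-P(w)y\|^2+2\sigma^2k(w).$$

For MMA with known variance, this removes the factor $M$ from the condition of Wan et al. (2010) for optimality in realized loss. Peng (2025, Corollary 1) removed it for expected loss when $G=1$.

## 4 Conclusion

Under Assumptions 1–4, the optimality of MAPC follows from controlling two linear functions of the weights. One is the cross term in the criterion, and the other bounds the loss from below. Assumption 4 is automatic for bounded collections and for collections with a largest model, but it cannot be omitted in general. With Rice's multiplier, Assumptions 1–3 suffice.

## A Proof

We use Theorem 2 of Whittle (1960) in the following form. If $u_1,\dots,u_n$ are independent, have mean zero and satisfy $\mathbb E|u_i|^{4G}\le\kappa$, then for every non-random vector $g$ and matrix $B$,
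$$\mathbb E|g^\top u|^{2G}\le C\|g\|^{2G},\qquad \mathbb E|u^\top Bu-\mathbb E\,u^\top Bu|^{2G}\le C\|B\|_F^{2G}, \tag{3}$$
where $C$ depends only on $G$ and $\kappa$. All order symbols below are uniform in $w$.

**Proof of Lemma 1.** Put $d_m=(P_m-I)\mu$, so that $e_m=P_mu+d_m$ and $r_m=\|d_m\|^2+\sigma^2k_m\ge\xi_n$. Then
$$v^\top e_m=u^\top A^\top P_mu+(A^\top d_m+P_mb)^\top u+b^\top d_m,$$
where $\|A^\top P_m\|_F^2\le k_m\le r_m/\sigma^2$ and $\|A^\top d_m+P_mb\|\le2\sqrt{r_m}$. By (3), the central moment of $v^\top e_m$ of order $2G$ is at most $C'r_m^G$, where $C'$ depends only on $G$, $\kappa$ and $\sigma$.

A linear function on $H_M$ attains its largest absolute value at a vertex. The union bound and Markov's inequality therefore give, for every $\delta>0$,
$$\mathrm P\Big\{\sup_w\big|v^\top e(w)-\mathbb E\,v^\top e(w)\big|>\delta\xi_n\Big\}\le\frac{C'\sum_m r_m^G}{(\delta\xi_n)^{2G}}\to0.\qquad\blacksquare$$

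**Proof of Lemma 2.** The linear function $h(w)=k(w)/\sqrt{n\eta_n}$ satisfies $0\le h\le\sqrt{R_n}$ on $H_M$. Let $w^*$ be a non-random minimizer of $2\sqrt{R_n}-h$ over $H_M$, and put $v=e(w^*)/\sqrt{R_n(w^*)}$.

The derivative of $2\sqrt{R_n}-h$ at $w^*$ towards any $w\in H_M$ is
$$2\,\mathbb E\,v^\top\big(e(w)-e(w^*)\big)-h(w)+h(w^*).$$
It is non-negative, so
$$2\,\mathbb E\,v^\top e(w)-h(w)\ \ge\ 2\sqrt{R_n(w^*)}-h(w^*)\ \ge\ \sqrt{\xi_n}.$$

Lemma 1 applies to $\sqrt{\xi_n}\,v$, because $\|P(w^*)\|\le1$ and both $\xi_n$ and $\|(I-P(w^*))\mu\|^2$ are at most $R_n(w^*)$. Hence $v^\top e(w)=\mathbb E\,v^\top e(w)+o_p(\sqrt{\xi_n})$. By the Cauchy–Schwarz inequality, with probability tending to one,
$$2\|v\|\sqrt{L_n(w)}\ \ge\ 2v^\top e(w)\ \ge\ h(w)+\tfrac12\sqrt{\xi_n}\qquad\text{for all }w\in H_M .$$
Since $\mathbb E\|v\|^2=1$, we have $\|v\|=O_p(1)$, and both claims follow. ∎

**Proof of Theorem 1.** Write $k=k(w)$. Since $y-P(w)y=u-e(w)$,
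$$\frac{n-k}{n+k}\big(\mathrm{MAPC}_n(w)-u^\top u\big)=L_n(w)-\frac{2\sigma^2k^2}{n+k}-2\big(u^\top e(w)-\sigma^2k\big)+\frac{2k\,(u^\top u-n\sigma^2)}{n+k}. \tag{4}$$
The third term on the right is $o_p(\xi_n)$ by Lemma 1 with $v=u$. So is the fourth, because $u^\top u-n\sigma^2=O_p(\sqrt n)$ and, by Assumption 2, $k/\sqrt n\le\sqrt{\bar k}\le\max_m\sqrt{r_m}/\sigma=o(\xi_n)$. Thus Assumptions 1 and 2 give
$$\frac{n-k}{n+k}\big(\mathrm{MAPC}_n(w)-u^\top u\big)=L_n(w)-\frac{2\sigma^2k^2}{n+k}+o_p(\xi_n). \tag{5}$$

By Lemma 2 and Assumption 4, the right side is $(1+o_p(1))L_n(w)$. By Assumption 3, the factor on the left tends to one. Hence, for some $\varepsilon_n=o_p(1)$,
$$(1-\varepsilon_n)L_n(\hat w)\le\mathrm{MAPC}_n(\hat w)-u^\top u\le\mathrm{MAPC}_n(w_{opt})-u^\top u\le(1+\varepsilon_n)L_n(w_{opt}).$$
As $L_n(\hat w)\ge L_n(w_{opt})>0$ with probability tending to one, (2) follows. ∎

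**Proof of Corollary 1.** The symmetric matrix $P(w)$ has trace $k(w)$ and rank at most $K$. Applying the Cauchy–Schwarz inequality to its eigenvalues gives
$$k(w)^2\le K\operatorname{Tr}\big(P(w)^2\big). \tag{6}$$
By (1), $\eta_n\le K/(\sigma^2n)$, which settles (iii). Cases (i) and (ii) reduce to (iii), since $K\le M\bar k$ in the first and $K=\bar k$ in the second. Case (iv) follows from $\eta_n\le\bar k^2/(n\xi_n)$. ∎

**Proof of Theorem 2.** Probabilities in this proof refer to the joint law. Put
$$a=n4^{-J}=\frac{n}{4N^2},\qquad t=1-w_0,\qquad s=(2N-1)\sum_{m=1}^Nw_m^2 .$$
Then $p^2/n=a+O(1)$, $p=2Na+O(1)$ and $a\ge n/(4\log^2n)$. Also $s\ge(2-1/N)t^2$, with equality when $w_1=\dots=w_N$.

Let $\Pi$ project onto the first $q$ regressors. Put $z=(\Pi-P_0)\mu$ and $Q_m=P_m-\Pi$ for $m\ge1$.

We first check the assumptions. The moment and dimension conditions are immediate. The variables $\|(I-P_0)\mu\|^2$ and $\|(I-\Pi)\mu\|^2$ have laws $4^{-J}\chi^2_{n-J}$ and $4^{-q}\chi^2_{n-q}$, and their difference is $\|z\|^2$. Chi-square tail bounds and the Borel–Cantelli lemma give, almost surely,
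$$\|(I-\Pi)\mu\|\to0,\qquad \|z\|^2/a\to1,\qquad r_0/a\to1 .$$
Since $\Pi(I-P(w))\mu=(1-t)z$ and $k(w)\ge tp$, (1) and (6) yield
$$R_n(w)\ge(1-t)^2\|z\|^2+t^2p^2/n .$$
Therefore $(\tfrac12+o(1))a\le\xi_n\le(1+o(1))a$ almost surely. Moreover $r_m\le\|\mu\|^2+n=O(n)$ almost surely, so
$$M\xi_n^{-2G}\sum_m r_m^G=O\big(N^{2+4G}n^{-G}\big)\to0 .$$

We next compute the loss. We have
$$e(w)=-(1-t)z+\sum_{m=1}^Nw_mQ_mu+\rho(w),\qquad\|\rho(w)\|\le\|\Pi u\|+\|(I-\Pi)\mu\|=O_p(\sqrt q).$$
The first two terms are orthogonal and have norms $O_p(\sqrt n)$. Dropping $\rho(w)$ thus changes the loss by $O_p(\sqrt{nq})=o_p(a)$.

Let $\tilde u=(I-\Pi)u$, and let $\zeta_m$ be the component of $Q_mu$ orthogonal to $\tilde u$. Then
$$u^\top Q_mQ_lu=\frac{(u^\top Q_mu)(u^\top Q_lu)}{\|\tilde u\|^2}+\zeta_m^\top\zeta_l ,$$
where $u^\top Q_mu\sim\chi^2_p$ and $\|\tilde u\|^2\sim\chi^2_{n-q}$. Given $u$ and $\Pi$, the $Q_m$ are independent, uniformly distributed projections of rank $p$ in the range of $I-\Pi$. The $\zeta_m$ are therefore conditionally independent and rotationally invariant in a space of dimension $n-q-1$, with norms at most $\|u\|$. For $m\ne l$,
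$$\mathbb E(\zeta_m^\top\zeta_l)^2\le\frac{\mathbb E\|u\|^4}{n-q-1}=O(n).$$
Since $N\sqrt n=o(a)$, Chebyshev's inequality and a union bound give
$$u^\top Q_mu=p+o_p(a),\qquad u^\top Q_mQ_lu=a+o_p(a),$$
uniformly over $m\ne l$. It follows that
$$L_n(w)/a=(1-t)^2+t^2+s+o_p(1), \tag{7}$$
and hence
$$L_n(w_{opt})/a\xrightarrow{p}\min_{0\le t\le1}\big\{(1-t)^2+3t^2\big\}=\tfrac34 .$$

Finally, let $D(w)$ be the left side of (5) divided by $a$. Since $k(w)=tp+O(q)$, (5) and (7) give
$$D(w)=L_n(w)/a-2t^2+o_p(1)\ \ge\ \tfrac12+2\big(t-\tfrac12\big)^2+o_p(1),$$
with equality up to $o_p(1)$ when $w_1=\dots=w_N$. Compare $\hat w$ with the vector of this form that has $t=1/2$. As $(n-k)/(n+k)\to1$, we get $D(\hat w)\le\frac12+o_p(1)$. Therefore $1-\hat w_0\to_p\frac12$ and $D(\hat w)\to_p\frac12$, so $L_n(\hat w)/a\to_p1$. The loss ratio tends to $4/3$. ∎

**Proof of Corollary 2.** Call the two criteria $C_1$ and $C_2$. In place of (4), we have
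$$\begin{aligned}
(1-2k/n)\big(C_1(w)-u^\top u\big)&=L_n(w)-2\big(u^\top e(w)-\sigma^2k\big)+2k(u^\top u-n\sigma^2)/n,\\
C_2(w)-u^\top u&=L_n(w)-2\big(u^\top e(w)-\sigma^2k\big).
\end{aligned}$$
By the bounds following (4), both right sides equal $L_n(w)+o_p(\xi_n)$. By the first claim of Lemma 2, this is $(1+o_p(1))L_n(w)$. The last step of the proof of Theorem 1 now applies. ∎

## References

Amemiya, T. (1980): "Selection of Regressors," *International Economic Review*, 21, 331–354.

Craven, P., and G. Wahba (1979): "Smoothing Noisy Data with Spline Functions," *Numerische Mathematik*, 31, 377–403.

Cui, B., and Y. Yang (2026): "Non-nested Least-Squares Model Averaging: Oracle Improvement and Adaptive Candidate Model Construction," arXiv:2611.40981.

Hansen, B. E. (2007): "Least Squares Model Averaging," *Econometrica*, 75, 1175–1189.

Li, K.-C. (1986): "Asymptotic Optimality of $C_L$ and Generalized Cross-Validation in Ridge Regression with Application to Spline Smoothing," *The Annals of Statistics*, 14, 1101–1112.

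——— (1987): "Asymptotic Optimality for $C_p$, $C_L$, Cross-Validation and Generalized Cross-Validation: Discrete Index Set," *The Annals of Statistics*, 15, 958–975.

Peng, J. (2025): "Mallows-Type Model Averaging: Non-asymptotic Analysis and All-Subset Combination," arXiv:2505.02637.

——— (2026): "Optimal Rates for Aggregation of Affine Estimators," arXiv:2609.07166.

Rice, J. (1984): "Bandwidth Choice for Nonparametric Regression," *The Annals of Statistics*, 12, 1215–1230.

Wan, A. T. K., X. Zhang, and G. Zou (2010): "Least Squares Model Averaging by Mallows Criterion," *Journal of Econometrics*, 156, 277–283.

Whittle, P. (1960): "Bounds for the Moments of Linear and Quadratic Forms in Independent Variables," *Theory of Probability and Its Applications*, 5, 302–305.

Xie, T. (2012): "Least Squares Model Averaging by Prediction Criterion," Queen's Economics Department Working Paper No. 1299.

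——— (2015): "Prediction Model Averaging Estimator," *Economics Letters*, 131, 5–8.

Zhang, X. (2021): "A New Study on Asymptotic Optimality of Least Squares Model Averaging," *Econometric Theory*, 37, 388–407.
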